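# Universal microscopic Dirac spectrum in lattice gauge theory with a short-range four-quark term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study four-dimensional lattice gauge theory with a fixed number of colors and $N_f\ge2$ massless staggered flavors, at arbitrary gauge coupling and temperature. A Gaussian hopping matrix with an exponentially decaying profile is added to the Dirac operator. It is equivalent to a chirally symmetric four-quark term. Its strength and decay length may be arbitrarily small, but are held fixed as the volume grows. Consider any sequence of lattices along which the free energy converges. For almost every profile in an explicit family we prove that, if the Banks-Casher condensate is nonzero, the smallest eigenvalues of the resulting operator, rescaled by this condensate, converge in distribution to those of the chiral Gaussian Unitary Ensemble. For every profile the same limit holds along subsequences, up to a random scale that may vanish. We also prove that the condensate is nonzero when the added term is sufficiently strong and wide. The theory without the added term is not covered.

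## 1 Introduction

If chiral symmetry is spontaneously broken, the lowest eigenvalues of the Dirac operator are spaced like the inverse volume [1]. Guided by the sum rules of Leutwyler and Smilga [2], Shuryak and Verbaarschot [3] conjectured that these eigenvalues, measured in units set by the condensate, are distributed as in a chiral random matrix ensemble [4]. Lattice data support the conjecture [5]. It can also be derived, though not rigorously, from an effective Lagrangian with ghost quarks [6].

Guhr and Wettig [7], and independently Jackson, Şener and Verbaarschot [8], examined the effect of temperature. In Ref. [7] the Dirac operator is modeled by $Y+W$, where $W$ is a Gaussian matrix and $Y$ is an arbitrary deterministic one. The microscopic correlations turn out to depend on $Y$ only through the condensate. Dynamical quarks were added in Refs. [9,10], and other ensembles were treated in Refs. [11,12]. None of these models has a space-time geometry. For short-range operators in finite dimension, the universality theorems known to us require a parameter that scales with the volume, such as the band width [13] or the strength of the disorder [14].

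Here we take $Y$ to be the staggered Dirac operator in a dynamical gauge field, and we make $W$ short-ranged and as weak as we like. No parameter is scaled with the volume, and the gauge group may be $SU(3)$. The average over $W$ produces a four-quark term that respects the gauge and chiral symmetries. Terms of a related kind have been used to simulate QCD with massless quarks [15]. For $N_f\ge2$ massless flavors we prove that

1. at every coupling and temperature, each limit of the microscopic spectrum of $Y+W$ is that of the chiral Gaussian Unitary Ensemble (chGUE), up to one random scale factor that may vanish;
2. for almost every variance profile of $W$ in our family, this factor is not random and equals the temperature-dependent Banks-Casher condensate.

In this theory, therefore, spontaneous symmetry breaking alone implies the statement of Ref. [7]. To our knowledge no such result was available for a gauge theory with a fixed number of colors in the thermodynamic limit.

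The proof has three steps. The four-quark term yields infrared bounds at any gauge coupling, and these show that a large fixed distance is as good as the whole lattice. Integration by parts in the entries of $W$ that span such a distance then gives the loop equations of a mean-field model, however small those entries are. Finally, these equations have only one solution for each value of the scale.

The first step adapts the methods of Refs. [16–18], which Salmhofer and Seiler [19] applied to staggered quarks at infinite coupling. The use of a weak generic perturbation to generate identities is familiar from spin glasses [20]. Bourgade and Huang [21] showed that loop equations characterize the bulk and soft-edge processes. Our hard-edge argument is different and uses the description of invariant ensembles by their corners [22,23].

Sec. 2 contains the model and the theorems. The infrared bounds are derived in Sec. 3 and the loop equation in Sec. 4. We solve this equation and identify the scale in Sec. 5, and discuss the results in Sec. 6. Two appendices deal with reflection positivity and with the existence of a condensate.

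## 2 Formulation of the problem

### 2.1 Definition of the model

Let $\Lambda=(\mathbb Z/L\mathbb Z)^3\times(\mathbb Z/N_t\mathbb Z)$, with $L,N_t$ even and $4\le N_t\le L$, and let $V=|\Lambda|$. The temperature is $1/N_t$. We write $\Lambda\to\infty$ for $L\to\infty$, where $N_t$ may be fixed or may grow.

The link variables $U_{xy}=U_{yx}^\dagger$ lie in a closed subgroup of $U(N_c)$. The measure $d\mu(U)$ is the product Haar measure times the Wilson weight $\exp(\beta\sum_P{\rm Re\,tr}\,U_P)$, $\beta\ge0$, normalized to one. The staggered operator is

$$(D_U\chi)_x=\sum_{\nu=1}^4\big[\eta_\nu(x)U_{x,x+e_\nu}\chi_{x+e_\nu}-\eta_\nu(x-e_\nu)U_{x,x-e_\nu}\chi_{x-e_\nu}\big].\tag{1}$$

Here $\eta_\nu(x)=(-1)^{x_1+\dots+x_{\nu-1}}$, with an extra sign on the boundary links that makes the quarks antiperiodic in all four directions.

The block of $D_U$ that maps odd sites to even sites is an $N\times N$ matrix $Y$, with $N=N_cV/2$. A row index $i$ stands for an even site $x$ and a color, and a column index $j$ for an odd site $y$ and a color. We then write $i\in x$ and $j\in y$. Our Dirac operator is

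$$D=\begin{pmatrix}0&M\\-M^\dagger&0\end{pmatrix},\qquad M=Y+W.\tag{2}$$

Its eigenvalues are $\pm i\lambda_n$ with $0\le\lambda_1\le\dots\le\lambda_N$.

Under the reference expectation $\mathbb E_0$, the $W_{ij}$ are independent circular complex Gaussians with variance $v_{ij}=v(x-y)$, where

$$v(x)=\sum_{z\in\mathbb Z^4,\ z\equiv x}\omega(|z|),\qquad \omega(r)=\varepsilon\sum_{k\ge1}2^{-k}t_k\,q_k^{\,r},\qquad q_k=e^{-\kappa(1+1/k)}.\tag{3}$$

Here $|z|$ is the $\ell^1$ norm, $\varepsilon,\kappa>0$ are arbitrary, and $t=(t_k)\in[1,2]^{\mathbb N}$. Thus $0<\omega(r)\le2\varepsilon e^{-\kappa r}$. "Almost every $t$" refers to the product Lebesgue measure.

We abbreviate $a=N_f$ and assume $a\ge2$ throughout. The partition function at quark mass $m$ is

$$Z(m)=\int d\mu(U)\,\mathbb E_0\det(MM^\dagger+m^2)^a.\tag{4}$$

The expectation with this weight is $\mathbb E^{m}$, and $\mathbb E$ is the massless one. **The theorems concern the eigenvalues under $\mathbb E$.** The finite-volume condensate and the free energy are

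$$\Sigma_\Lambda(m)=\mathbb E^m\frac1N\sum_n\frac m{\lambda_n^2+m^2},\qquad p_\Lambda(t,m)=\frac1N\log\frac{Z(m)}{Z(0)|_{t=(1,1,\dots)}},\tag{5}$$

so that $\partial_mp_\Lambda=2a\Sigma_\Lambda$.

### 2.2 Results

Fix the gauge group and $\beta,a,\varepsilon,\kappa$. Call a sequence $\Lambda\to\infty$ *thermodynamic* if $p_\Lambda(t,m)$ has a limit $p(t,m)$ for all $t$ and all $m\ge0$. We show in Sec. 3.3 that every sequence has a thermodynamic subsequence, and that along it the Banks-Casher condensate

$$\Sigma=\lim_{m\downarrow0}\ \limsup_\Lambda\Sigma_\Lambda(m)=\lim_{m\downarrow0}\ \liminf_\Lambda\Sigma_\Lambda(m)\tag{6}$$

exists for each $t$.

The limiting spectrum is defined as follows. Let $h_1<h_2<\dots$ be the eigenvalues of a positive $k\times k$ matrix $H$ with density proportional to $\det H^a\,e^{-{\rm tr}H}$. As $k\to\infty$, the variables $2\sqrt{kh_n}$ converge jointly in distribution to the points $\zeta_1<\zeta_2<\dots$ of the determinantal process with kernel

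$$\sqrt{uu'}\ \frac{uJ_{a+1}(u)J_a(u')-u'J_a(u)J_{a+1}(u')}{u^2-u'^2}.\tag{7}$$

See Refs. [4,24]. This is the microscopic spectrum of the chGUE with $a$ massless flavors and topological charge zero.

**Theorem 1.** *Fix a thermodynamic sequence. For almost every $t$ the following holds. If $\Sigma>0$, then for every $n$*

$$2N\Sigma\,(\lambda_1,\dots,\lambda_n)\longrightarrow(\zeta_1,\dots,\zeta_n)\quad\text{in distribution},$$

*and the rescaled correlation functions converge weakly to the determinants of the kernel (7). If $\Sigma=0$, then $N\lambda_1\to\infty$ in probability. The exceptional $t$ are among those at which some partial derivative $\partial p(t,0)/\partial t_k$ fails to exist.*

**Theorem 2.** *Let $t$ be arbitrary. Every thermodynamic sequence has a subsequence along which*

$$\big(1/(2N\lambda_n)\big)_{n\ge1}\longrightarrow(\Xi/\zeta_n)_{n\ge1}$$

*in finite-dimensional distributions. The random variable $\Xi$ is independent of $(\zeta_n)$ and satisfies $0\le\Xi\le\Sigma$ and $\mathbb E\,\Xi^2=a\lim\mathbb E\sum_n(N\lambda_n)^{-2}$.*

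**Theorem 3.** *There is a $\kappa_0=\kappa_0(a)>0$ with the following property. If $\kappa\le\kappa_0$ and $\varepsilon\ge\varepsilon_0(\kappa,a,N_c)$, then $\Sigma>0$ for every gauge group, every $\beta\ge0$, every $t$ and every thermodynamic sequence.*

Constants $C$ may depend on $N_c,a,\varepsilon,\kappa$, but not on $\Lambda,m,t$ or the distance $\ell$ introduced below. Constants $C_\ell$ may also depend on $\ell$. We write $\|\cdot\|$ for the Hilbert-Schmidt norm.

## 3 Correlation functions and reflection positivity

### 3.1 Grassmann representation

Put

$$G=M^{-1},\qquad K=N^{-2}G^\dagger G,\qquad K'=N^{-2}GG^\dagger.$$

Both $K$ and $K'$ have the eigenvalues $(N\lambda_n)^{-2}$.

A *source* is a function $g$ on $\Lambda$ with values in the complex $a\times a$ flavor matrices. Set $g^\flat_x=g_x^\dagger$ on even sites and $g^\flat_y=g_y$ on odd sites. Let $m_e$ and $m_o$ be multiplication by $g^\flat$ on the two sublattices, and define

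$$Z[g]=\int d\mu(U)\,\mathbb E_0\det\begin{pmatrix}m_e&M\\-M^\dagger&m_o\end{pmatrix}=Z(0)\ \mathbb E\det(1+m_oGm_eG^\dagger).\tag{8}$$

Here $M$ acts trivially on flavor. If $g$ is constant with singular values $m_f$, the first determinant is $\prod_f\det(MM^\dagger+m_f^2)$. In particular $Z[m\mathbf 1]=Z(m)$.

Introduce Grassmann fields $\chi,\bar\chi$ and the mesons $\sigma_x^{ff'}=\sum_{\rm colors}\bar\chi_x^{f'}\chi_x^f$. Averaging over $W$ gives

$$Z[g]=\int d\mu(U)\,d\bar\chi\,d\chi\ \exp\Big(\bar\chi D_U\chi+\sum_{x\,{\rm even},\,y\,{\rm odd}}v(x-y)\,{\rm tr}\,\sigma_x\sigma_y+\sum_x{\rm tr}\,g_x^\flat\sigma_x\Big).\tag{9}$$

The second term is the four-quark interaction. We write $\langle\cdot\rangle_m$ for normalized expectations in Eq. (9) at $g=m\mathbf 1$.

By the Cauchy-Binet formula, $\det(MM^\dagger+m^2)^a$ is a sum of terms $|P(W)|^2$. Each $P$ is a holomorphic polynomial of degree at most $a$ in the entries of any one row. Distinct monomials are orthogonal under $\mathbb E_0$. Hence:

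**(P)** *As a function of independent variances $v_{ij}$, $Z(m)$ is a polynomial with nonnegative coefficients, of degree at most $a$ in the variances of any one row.*

Let $\partial_{ij}=\partial/\partial W_{ij}$ be the holomorphic derivative. Differentiating $\mathbb E_0$ in $v_{ij}$ amounts to applying $\partial_{ij}\bar\partial_{ij}$ to the integrand, so

$$\frac{\partial\log Z(m)}{\partial v_{ij}}=\mathbb E^m\Big[a^2\big|\big(M^\dagger(MM^\dagger+m^2)^{-1}\big)_{ji}\big|^2+a\,m^2(MM^\dagger+m^2)^{-1}_{ii}(M^\dagger M+m^2)^{-1}_{jj}\Big].\tag{10}$$

From (P), the Gaussian density and Eq. (9) we also obtain

$$\frac{\mathbb E|W_{ij}|^2}{v_{ij}}=1+v_{ij}\frac{\partial\log Z(0)}{\partial v_{ij}}\le1+a,\qquad \langle{\rm tr}\,\sigma_x\sigma_y\rangle_m=\sum_{i\in x,\,j\in y}\frac{\partial\log Z(m)}{\partial v_{ij}}\le\frac{aN_c}{v(x-y)}.\tag{11}$$

### 3.2 Bounds on the quark propagator

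Define

$$(\mathcal Lh)_x=\sum_{y:\ x-y\ {\rm odd}}v(x-y)(h_x-h_y),\qquad v_0=\sum_{z\ {\rm odd}}v(z).$$

The inverse $\mathcal L^{-1}$ is set to zero on constants. For matrix-valued functions the scalar product is $(g,h)=\sum_x{\rm tr}\,g_x^\dagger h_x$.

**Proposition 4.** *For every source $g$, with lattice average $g_0$,*

$$|Z[g]|\le Z[g_0]\,\exp\big(\tfrac12(g,\mathcal L^{-1}g)\big).\tag{12}$$

*Moreover, $|\langle\sigma_x^{ff}\rangle_m|^2\le\langle{\rm tr}\,\sigma_x\sigma_y\rangle_m$ for nearest neighbors $x,y$.*

The proof is in Appendix A. The second statement and Eq. (11) give

$$0\le\partial_m\log Z(m)=\sum_{x,f}\langle\sigma_x^{ff}\rangle_m\le CN.\tag{13}$$

For a real function $b$ supported on one sublattice, let

$$\sigma(b)=\sum_xb(x)\sigma_x,\qquad |b|_*=\Big|\sum_xb(x)\Big|+(b,\mathcal L^{-1}b)^{1/2}.$$

**Lemma 5.** *For $n\le4$, any flavor indices and all $m\ge0$,*

$$\Big|\Big\langle\prod_{k=1}^n\sigma^{f_kf_k'}(b_k)\Big\rangle_m\Big|\le C\prod_{k=1}^n|b_k|_*.$$

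*Proof.* Add $\sum_kz_k\sigma^{f_kf_k'}(b_k)$ to the exponent in Eq. (9) at mass $m$. The result is a polynomial in the $z_k$. Suppose that $|z_k|\le1/|b_k|_*$. The corresponding source obeys $(g,\mathcal L^{-1}g)\le n^2$, and the singular values of $g_0$ are at most $m+n/V$. By Eqs. (12) and (13),

$$|Z[g]|\le e^{n^2/2}Z(m+n/V)\le CZ(m).$$

Cauchy's estimate for the coefficient of $z_1\cdots z_n$ proves the claim. ∎

The nearest-neighbor terms alone show that the symbol of $\mathcal L$ is at least $|p|^2/C$, where $p\in(-\pi,\pi]^4$. Treating the momenta with zero and nonzero spatial part separately, and using $N_t\le L$, we find

$$\frac1V\sum_{0<|p|\le\delta}|p|^{-2}\le C(\delta+L^{-2}),\tag{14}$$

with an absolute constant. In particular $|\delta_x|_*\le C$, where $\delta_x$ is the indicator of the site $x$.

Let $\ell$ be odd and $L>2\ell$. Let $w$ be the image in $\Lambda$ of the uniform probability measure on the shell $\{z\in\mathbb Z^4:|z|=\ell\}$. A site has at most two preimages in the shell, so $\sum_zw(z)^2\le C\ell^{-3}$. For odd $y$, define $b_y(x)=w(x-y)-2/V$ on the even sites.

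This function sums to zero. Its Fourier transform is bounded by 2, and its squared $\ell^2$ norm is at most $C\ell^{-3}$. We split the momentum sum at $|p|=1/\ell$ and use Eq. (14) and Parseval's identity to get

$$|b_y|_*^2\le C/\ell.\tag{15}$$

Put $w_{ij}=w(x-y)/N_c$. All rows and columns of this matrix sum to one. For each column index $j$ define the Hermitian matrix

$$B^{(j)}=G\ {\rm diag}_i\big(w_{ij}-1/N\big)\,G^\dagger.$$

It measures the error made when an average over the shell is replaced by an average over the lattice.

**Lemma 6.** *For all indices,*

$$\mathbb E|G_{ji}|^4\le C,\qquad \mathbb E\big|B^{(j)}_{kl}\big|^2\le C/\ell.\tag{16}$$

*Proof.* Let $b$ be a real function on the even sites, and let $A=GbG^\dagger$. With the flavor matrix units $e_{ff'}$, choose in Eq. (8)

$$m_e=b\otimes(z_1e_{12}+z_2e_{21}),\qquad m_o=z_3\,\delta_y\otimes e_{11}+z_4\,\delta_{y'}\otimes e_{22}.$$

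This is the one step that needs $a\ge2$. The last determinant in Eq. (8) becomes $\det(1-z_1z_2z_3z_4\,\delta_yA\delta_{y'}A)$. Comparing coefficients of $z_1z_2z_3z_4$ and using Lemma 5,

$$\mathbb E\sum_{k\in y,\,l\in y'}|A_{kl}|^2\le C|b|_*^2.$$

The choice $b=\delta_x$, $k=l$ gives the first bound. Eq. (15) gives the second. ∎

### 3.3 Free energy and condensate

For odd $r$, let $n_r=O(r^3)$ be the number of $z\in\mathbb Z^4$ with $|z|=r$. Let $\Gamma_r(m)$ be the average of $N_c^{-2}\langle{\rm tr}\,\sigma_x\sigma_{x+z}\rangle_m$ over these $z$ and over even $x$. By Eq. (10) and Lemma 5, $0\le\Gamma_r(m)\le C$ for all $r$. Eq. (9) gives

$$\partial_{t_k}p_\Lambda(t,m)=\varepsilon N_c\,2^{-k}\sum_{r\ {\rm odd}}n_r\,q_k^{\,r}\,\Gamma_r(m).\tag{17}$$

This is at most $C2^{-k}$. Together with Eq. (13), it shows that the $p_\Lambda$ are equicontinuous on $[1,2]^{\mathbb N}\times[0,\infty)$. Thermodynamic subsequences therefore exist. By (P), $p_\Lambda$ is convex in each $\log t_k$.

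Next apply Eq. (12) with $g^\flat=(m+i\tau)\mathbf 1$. Then $g_0=m\mathbf 1$, and $g-g_0$ is an eigenvector of $\mathcal L$ with eigenvalue $2v_0$. So $|Z(m+i\tau)|\le Z(m)e^{CN\tau^2}$. At second order in $\tau$ this says

$$\partial_m^2p_\Lambda\ge-C.\tag{18}$$

Thus $p_\Lambda+Cm^2$ and its limit are convex in $m$. It follows that both limits in Eq. (6) exist and equal $\partial_m^+p(t,0)/2a$.

Finally, Lemma 5 and Eq. (15) allow us to replace the shell by the whole sublattice in $\Gamma_\ell$:

$$\Gamma_\ell(m)=N^{-2}\sum_{ij}\frac{\partial\log Z(m)}{\partial v_{ij}}+O(\ell^{-1/2}).$$

Inserting Eq. (10) and using Jensen's inequality on its second term, we obtain

$$\Gamma_\ell(m)\ge a\,\Sigma_\Lambda(m)^2-C\ell^{-1/2},\qquad \Gamma_\ell(0)=a^2\,\mathbb E\,{\rm tr}K+O(\ell^{-1/2}).\tag{19}$$

## 4 Reduction to a mean-field loop equation

In this section $m=0$, and $\ell$ is held fixed while $\Lambda\to\infty$.

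### 4.1 The scale variable

Let $c_{ij}=w_{ij}/v_{ij}$. These numbers are bounded by $1/\omega(\ell)$, and at most $C_\ell N$ of them are nonzero. Define

$$X_{ij}=c_{ij}W_{ij},\qquad \xi_\ell=\frac1{aN}\sum_{ij}c_{ij}\Big(\frac{|W_{ij}|^2}{v_{ij}}-1\Big).\tag{20}$$

The variable $\xi_\ell$ will converge to $\Xi^2$.

**Lemma 7.** *We have*

$$\mathbb E\big|\xi_\ell-N^{-1}{\rm tr}\,GX\big|^2\le C_\ell/N,\qquad \mathbb E\|GXG\|\le C_\ell N^{3/2}.$$

*Proof.* Let $\mathcal A=aN\xi_\ell-\sum_{ij}c_{ij}W_{ij}\partial_{ij}$. This operator multiplies a monomial $W^n=\prod W_{ij}^{n_{ij}}$ by

$$\sum_{ij}c_{ij}\big(|W_{ij}|^2/v_{ij}-1-n_{ij}\big).$$

The factor does not depend on the phases of the $W_{ij}$, so distinct monomials have orthogonal images. Under the weight $|W^n|^2$, the $|W_{ij}|^2/v_{ij}$ are independent Gamma variables with mean and variance $n_{ij}+1$. The mean square of the factor is therefore $\sum c_{ij}^2(n_{ij}+1)$. Hence, for every holomorphic polynomial $P$ of degree at most $aN$,

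$$\mathbb E_0|\mathcal AP|^2\le C_\ell N\ \mathbb E_0|P|^2.$$

We apply this at fixed $U$ and then integrate over $U$. Let $\Delta=aN\xi_\ell-a\,{\rm tr}\,GX$.

For $P=(\det M)^a$ we have $\mathcal AP=\Delta P$. So $\mathbb E|\Delta|^2\le C_\ell N$, which is the first claim.

For the polynomials $P=(\det M)^aG_{ji}$ we have $\mathcal AP=(\det M)^a(\Delta G+GXG)_{ji}$. Summing over $i,j$ and using Eq. (16),

$$\mathbb E\|\Delta G+GXG\|^2\le C_\ell N^3.$$

Also $\mathbb E\,|\Delta|\,\|G\|\le C_\ell N^{3/2}$ by the Cauchy-Schwarz inequality. The second claim follows. ∎

Integration by parts under $\mathbb E$ reads

$$\mathbb E\big[\partial_{ij}\Phi+aG_{ji}\Phi\big]=\mathbb E\big[\overline W_{ij}\Phi\big]/v_{ij}.\tag{21}$$

It is valid whenever $\Phi\,|\det M|^{2a}$ is smooth and, together with its first derivatives, polynomially bounded.

As a first application take $\Phi=\tanh(\xi_\ell)\,\overline G_{ji}$, multiply by $w_{ij}/N$ and sum. The derivative acts only on $\xi_\ell$, and $|\partial_{ij}\xi_\ell|\le C_\ell|W_{ij}|/N$. By Eqs. (11) and (16), the left side is at most $C+C_\ell/N$ in modulus. By Lemma 7, the right side is $\mathbb E\,\xi_\ell\tanh\xi_\ell+o(1)$. Hence

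$$\limsup_\Lambda\mathbb E|\xi_\ell|\le C,\tag{22}$$

with a constant that does not depend on $\ell$.

### 4.2 The loop equation

For $s\ge0$ let

$$R_s=(1+sK)^{-1},\qquad R_s'=(1+sK')^{-1},\qquad G_s=GR_s=R_s'G=M^\dagger(MM^\dagger+s/N^2)^{-1}.$$

**Proposition 8.** *Let $\psi\in C_c^\infty(\mathbb R)$ and $s_1,\dots,s_k>0$. Put $s=s_1$ and $F=\prod_l\det(1+s_lK)^{-1}$. Then*

$$\limsup_\Lambda\Big|\,\mathbb E\,\psi(\xi_\ell)F\Big[s({\rm tr}KR_s)^2+\sum_ls_l\,{\rm tr}K^2R_sR_{s_l}+a\,{\rm tr}KR_s-\xi_\ell\Big]\Big|\le C\ell^{-1/2},\tag{23}$$

*where $C$ may depend on $\psi$ and the $s_l$.*

*Proof.* Use Eq. (21) with the smooth bounded function $\Phi=\psi(\xi_\ell)F\,(G_s^\dagger)_{ij}$. Multiply by $w_{ij}/N$ and sum over $i,j$. The derivatives needed are

$$\partial_{ij}(G_s^\dagger)_{ij}=s\,(NKR_s)_{ii}\,(NK'R_s')_{jj},\qquad \partial_{ij}F=F\sum_l(G-G_{s_l})_{ji}.$$

We record two bounds. First, $\|1-R_s'\|^2$ and $sN^{-2}\|G_s\|^2$ are both at most ${\rm tr}(1-R_s)\le\log(1/F)$. Therefore

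$$F\,\|1-R_s'\|\le C,\qquad F\,\|G_s\|\le CN.\tag{24}$$

Second, $\rho_j=NK'_{jj}=N^{-1}\sum_i|G_{ji}|^2$ is bounded in $L^2$ by Eq. (16).

There are four kinds of terms.

*(i) The derivative of $G_s^\dagger$.* Since $KR_s=N^{-2}G^\dagger R_s'G$,

$$\sum_iw_{ij}(NKR_s)_{ii}={\rm tr}KR_s+N^{-1}{\rm tr}\,R_s'B^{(j)}.$$

By Eq. (24), $F$ times the last term is at most $N^{-1}|{\rm tr}B^{(j)}|+CN^{-1}\|B^{(j)}\|$ in modulus. By Eq. (16), this has $L^2$ norm $O(\ell^{-1/2})$. It is multiplied by $(NK'R_s')_{jj}\le\rho_j$, so its contribution is $O(\ell^{-1/2})$. The main part gives $s({\rm tr}KR_s)^2$.

*(ii) The terms from $\partial_{ij}F$ and $aG_{ji}$.* For $s'\in\{0,s_1,\dots,s_k\}$,

$$\frac1N\sum_{ij}w_{ij}(G_{s'})_{ji}(G_s^\dagger)_{ij}={\rm tr}KR_sR_{s'}+\frac1N\sum_j\big(R'_{s'}B^{(j)}R_s'\big)_{jj}.$$

For the unit vector $e_j$ we have $|(1-R_s')e_j|^2\le(1-R_s')_{jj}\le s\rho_j/N$, and likewise for $s'$. Thus

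$$\big|(R'_{s'}B^{(j)}R_s')_{jj}\big|\le|B^{(j)}_{jj}|+C\rho_j^{1/2}N^{-1/2}|B^{(j)}e_j|+C\rho_jN^{-1}\|B^{(j)}\|.$$

By Eq. (16), each term has expectation $O(\ell^{-1/2})$. Since $1-R_{s_l}=s_lKR_{s_l}$, the main parts give the second and third terms of Eq. (23).

*(iii) The derivative of $\psi(\xi_\ell)$.* Its contribution is at most

$$C_\ell N^{-2}\ \mathbb E\Big[F\,\|G_s\|\Big(\sum_{w_{ij}>0}|W_{ij}|^2\Big)^{1/2}\Big]\le C_\ell N^{-1/2},$$

by Eqs. (11) and (24).

*(iv) The right side of Eq. (21).* It equals $\mathbb E\,\psi(\xi_\ell)F\,N^{-1}\overline{{\rm tr}\,XG_s}$. From $G_s=G-sN^{-2}GG_s^\dagger G$ we get

$$N^{-1}{\rm tr}\,XG_s=N^{-1}{\rm tr}\,GX-sN^{-3}\,{\rm tr}\big(GXG\,G_s^\dagger\big).$$

By Lemma 7 and Eq. (24), this may be replaced by $\xi_\ell$ with an error of at most $C_\ell N^{-1/2}$.

Adding the four contributions proves Eq. (23). ∎

The constants $C_\ell$ grow exponentially with $\ell$. They do no harm because they multiply negative powers of $N$, and the volume goes to infinity first.

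## 5 Microscopic limit

### 5.1 General case: proof of Theorem 2

**Passing to the limit.** Let $\alpha_n=(N\lambda_n)^{-2}$. By Eq. (16), ${\rm tr}K$ is bounded in $L^2$. Using also Eq. (22), choose a subsequence along which $(\xi_\ell,{\rm tr}K,\alpha_1,\alpha_2,\dots)$ converges in distribution for every odd $\ell$. Then let $\ell\to\infty$ along a subsequence. This last step does not affect the law of the spectral variables. Denote the limit by $(\xi,\tau,\alpha_1,\alpha_2,\dots)$ and put $\gamma=\tau-\sum_n\alpha_n\ge0$.

In finite volume, let $\phi_1,\dots,\phi_k$ be independent standard complex Gaussian vectors in $\mathbb C^N$, independent of everything else. Let $Q^{(k)}$ be the $k\times k$ matrix with entries $\phi_l^\dagger K\phi_{l'}$. Jointly with the variables above, it converges in distribution to

$$Q^{(k)}=\gamma\mathbf 1+\sum_n\alpha_n\,z_nz_n^\dagger,\tag{25}$$

where the $z_n$ are independent standard Gaussian vectors in $\mathbb C^k$. Indeed, the eigenvalues beyond the first $n_0$ contribute a conditional variance of at most $({\rm tr}K)^2/n_0$ to each entry.

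Write $Q=Q^{(k)}$ and $S={\rm diag}(s_l)$. In finite volume, the average of $e^{-{\rm tr}SQ}$ over the $\phi_l$ is $F$. With this weight the $\phi_l$ are independent Gaussians with covariances $R_{s_l}$. By Wick's theorem, the weighted means of $Q_{11}$ and $(QSQ)_{11}$ are

$${\rm tr}KR_s\qquad\text{and}\qquad s({\rm tr}KR_s)^2+\sum_ls_l\,{\rm tr}K^2R_sR_{s_l}.$$

So the expectation in Eq. (23) is that of a bounded continuous function of $(\xi_\ell,Q)$. In the limit it gives the $(1,1)$ entry of

$$\mathbb E\ \psi(\xi)\,e^{-{\rm tr}SQ}\,\big(QSQ+aQ-\xi\mathbf 1\big)=0.\tag{26}$$

Given $\xi$, the law of $Q$ is invariant under unitary conjugation. Permutations give the other diagonal entries of Eq. (26). Diagonal phases show that its off-diagonal entries vanish. General unitaries extend it to every positive definite $S$.

Let $\pi$ be the conditional law of $Q$ given $\xi$. Using countably many $\psi$ and $S$, and continuity in $S$, we find that for almost every $\xi$

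$$\int e^{-{\rm tr}SQ}\,(QSQ+aQ-\xi\mathbf 1)\,d\pi(Q)=0\qquad\text{for all }S>0.\tag{27}$$

**Solving Eq. (27).** Suppose that $\xi\le0$. For $k=1$ all three terms are nonnegative, so $\xi=0$ and $Q=0$. Hence $\xi\ge0$ almost surely, and $\gamma$ and all $\alpha_n$ vanish when $\xi=0$.

Now let $\xi>0$. For Hermitian $A$, let $D_A$ be differentiation along the vector field $Q\mapsto-QAQ$. Taking the trace of Eq. (27) against $A$ gives

$$\int\big[D_Af+(a\,{\rm tr}AQ-\xi\,{\rm tr}A)f\big]\,d\pi=0\tag{28}$$

for $f=e^{-{\rm tr}SQ}$. As a functional of $f$, the left side is a tempered distribution supported in the cone $Q\ge0$. Its Laplace transform vanishes, so Eq. (28) holds for all $f\in C_c^\infty$.

On the open cone use the coordinate $H=Q^{-1}$. Then $D_A$ is the constant derivative $\partial_A$. With $\varphi(H)=\det H^a\,e^{-\xi\,{\rm tr}H}$, Eq. (28) becomes

$$\int\partial_A(f\varphi)\ \varphi^{-1}\,d\pi=0\qquad\text{for all }A.$$

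The open cone is connected, so on it $\pi$ is a constant multiple of $\varphi(H)\,dH$.

It remains to exclude mass on singular $Q$. For $k=1$, let $S\to\infty$ in Eq. (27). This gives $\xi\,\pi(\{0\})=0$. So $1/Q^{(1)}$ has a Gamma distribution, and $\pi(Q^{(1)}<\delta)$ vanishes faster than any power of $\delta$.

Suppose that, with positive conditional probability, $\gamma=0$ and at most $r$ of the $\alpha_n$ are nonzero. Eq. (25) would then give $\pi(Q^{(1)}<\delta)\ge c\,\delta^r$ for some $c>0$ and all small $\delta$, a contradiction. Hence either $\gamma>0$ or infinitely many $\alpha_n$ are positive. In both cases $Q^{(k)}>0$ almost surely for every $k$.

We conclude that, given $\xi>0$, the matrix $\xi\,(Q^{(k)})^{-1}$ has density proportional to $\det H^ae^{-{\rm tr}H}$. This is the ensemble of Sec. 2.2.

**Reading off the spectrum.** By Eq. (25), the $n$-th largest eigenvalue of $Q^{(k)}/k$ tends to $\alpha_n$ in probability as $k\to\infty$. Indeed, any finite number of the vectors $z_n/\sqrt k$ become orthonormal. The terms with $n>n_0$ have conditional mean trace $\sum_{n>n_0}\alpha_n$, and $\gamma/k\to0$.

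Given $\xi$, these eigenvalues are also distributed as $\xi/(kh_n)$, which converge to $4\xi/\zeta_n^2$. Therefore $(\alpha_n)$ is distributed as $(4\xi/\zeta_n^2)$, with $(\zeta_n)$ independent of $\xi$. This is the asserted limit, with $\Xi=\sqrt\xi$. Uniform integrability gives

$$\lim\mathbb E\,{\rm tr}K=\mathbb E\,Q^{(1)}=\mathbb E\,\Xi^2/a.\tag{29}$$

**The bound $\Xi\le\Sigma$.** We follow Griffiths' argument [25]. In finite volume, the Cauchy-Binet formula gives

$$\mathbb E\det(1+\mu^2K)=\sum_k\frac{\mu^{2k}}{k!}\,\mathbb E\det Q^{(k)}.$$

In the limit, the conditional mean of $\det Q^{(k)}$ is $\xi^k/(a)_k$, where $(a)_k=a(a+1)\cdots(a+k-1)$. By Jensen's inequality and Fatou's lemma,

$$\liminf_\Lambda\frac{Z(\mu/N)}{Z(0)}\ge\Big(\mathbb E\sum_k\frac{(\mu\Xi)^{2k}}{k!\,(a)_k}\Big)^a.$$

The series equals $(a-1)!\,(\mu\Xi)^{1-a}I_{a-1}(2\mu\Xi)$, which is $e^{2\mu\Xi+o(\mu)}$ as $\mu\to\infty$. On the other hand, for fixed $m>0$ and $N\ge\mu/m$, Eq. (18) gives

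$$\log\frac{Z(\mu/N)}{Z(0)}\le\mu\,\big(2a\Sigma_\Lambda(m)+Cm\big).$$

Let $\Lambda\to\infty$, then $\mu\to\infty$, then $m\to0$. We obtain ${\rm ess\,sup}\,\Xi\le\Sigma$. This completes the proof of Theorem 2. ∎

### 5.2 Generic case: proof of Theorem 1

The function $p(t,0)$ is convex in each $\log t_k$. By Fubini's theorem, for almost every $t$ all the $t_k$ lie in $(1,2)$ and all the two-sided derivatives $\partial_{t_k}p(t,0)$ exist. Fix such a $t$ and any subsequence as in Theorem 2. Since $\Xi\le\Sigma$, it suffices to show that $\mathbb E\,\Xi^2\ge\Sigma^2$.

By Eq. (6) we can choose masses $m_\Lambda\to0$ with $\Sigma_\Lambda(m_\Lambda)\to\Sigma$. By Eq. (13), both $p_\Lambda(\cdot,m_\Lambda)$ and $p_\Lambda(\cdot,0)$ converge to $p(\cdot,0)$. By convexity, their $t_k$-derivatives at $t$ converge to the same limit.

Pass to a further subsequence along which $\Gamma_r(m_\Lambda)-\Gamma_r(0)\to d_r$ for every odd $r$. The $d_r$ are bounded. Eq. (17) and dominated convergence give

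$$\sum_{r\ {\rm odd}}n_r\,d_r\,q_k^{\,r}=0\qquad\text{for all }k.$$

This power series converges in the unit disk, and the $q_k$ accumulate at the interior point $e^{-\kappa}$. Hence all $d_r$ vanish.

We now use Eq. (19) at both masses, together with Eq. (29):

$$a\Sigma^2\le a^2\lim\mathbb E\,{\rm tr}K+C\ell^{-1/2}=a\,\mathbb E\,\Xi^2+C\ell^{-1/2}.$$

Letting $\ell\to\infty$ shows that $\Xi=\Sigma$ almost surely. Every subsequence has a further subsequence with this same limit, so the whole thermodynamic sequence converges. This proves the claims about the eigenvalues, both for $\Sigma>0$ and for $\Sigma=0$.

Finally, let $n(R)$ be the number of $\lambda_n$ below $R/N$. Then $2^{n(R)}\le\det(1+R^2K)^a$, so $\mathbb E\,2^{n(R)}\le e^{CR}$ by Eq. (13). All moments of local counts are therefore uniformly integrable, and the correlation functions converge weakly. ∎

## 6 Discussion

In the theory considered here, and for almost every profile, the gauge group, the gauge coupling and the temperature enter the microscopic spectrum only through $\Sigma$. This is the behavior found in Ref. [7] for a model without gauge fields or space-time. The proof uses neither an effective Lagrangian nor any hypothesis on the pattern of symmetry breaking. Differentiability of the free energy enters only to exclude a mixture of phases with different condensates.

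The same estimates show that the lowest modes are extended. A normalized eigenvector $\psi_n$ of $MM^\dagger$ satisfies $|\psi_n(i)|^2\le\lambda_n^2(G^\dagger G)_{ii}$. By Eq. (16), $N\sum_i|\psi_n(i)|^4$ is then bounded in probability for fixed $n$, whenever Theorem 1 applies with $\Sigma>0$.

The results have the following limitations.

- They concern the spectrum of $Y+W$, not of $Y$ alone, and $\varepsilon$ is fixed before the volume goes to infinity. The matrix $W$ supplies both the infrared bound and the long links used in Sec. 4. We have no proof at $\varepsilon=0$.
- For small $\varepsilon$ we prove that a condensate implies universality, but not that a condensate forms. Theorem 3 establishes this only for a strong four-quark term.
- The quarks are massless, the topological charge is zero, and Lemma 6 needs two flavors. The quenched theory is not covered.
- Since $W$ is complex, the symmetry class is unitary for every gauge group. The orthogonal and symplectic classes would need a real or quaternion $W$ and a replacement for Lemma 7, which relies on holomorphy.

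## Appendix A. Reflection positivity

We prove Proposition 4 by the method of Refs. [17–19].

**The gauge theory.** Consider a reflection in a pair of hyperplanes that bisect links. The signs $\eta$ multiply to $-1$ around every plaquette and along every straight line that winds around the torus. These data fix the signs up to substitutions $(\chi_x,\bar\chi_x)\to\pm(\chi_x,\bar\chi_x)$, which leave the mesons unchanged. After relabeling coordinates we may therefore assume the following.

- The reflection is $\theta:x_1\mapsto1-x_1$, and $\Lambda_+=\{1\le x_1\le L_1/2\}$, where $L_1$ is the side length in this direction.
- $\eta_1=-1$ on the links from $x_1=L_1/2$ to $L_1/2+1$, and $\eta_1=1$ otherwise.
- $\eta_\nu(\theta x)=-\eta_\nu(x)$ for $\nu\ne1$.

Note that $\theta$ exchanges even and odd sites. Let $\Theta$ be the antilinear map that reflects the link variables, reverses the order of Grassmann factors, and sends $\chi_x\mapsto\bar\chi_{\theta x}$ and $\bar\chi_x\mapsto\chi_{\theta x}$. Then

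$$\Theta\sigma_x^{ff'}=\sigma_{\theta x}^{f'f},\qquad \Theta(\bar\chi_xU_{xy}\chi_y)=\bar\chi_{\theta y}U_{\theta y,\theta x}\chi_{\theta x}.$$

So $\Theta$ maps the part of the gauge and quark action inside $\Lambda_+$ to the part inside its complement.

The links cut by the hyperplanes are pairwise disjoint, since $L_1\ge4$. For gauge-invariant integrands we may set them equal to $\mathbf 1$. Each cut link, with endpoint $y\in\Lambda_+$, then contributes

$$\Theta(\chi_y)\chi_y+\Theta(\bar\chi_y)\bar\chi_y$$

to $\bar\chi D_U\chi$, summed over color and flavor. At the second hyperplane this uses the antiperiodic sign. Each cut plaquette contributes $\frac\beta2\sum_u[\Theta(u)u+\Theta(\bar u)\bar u]$, where $u$ runs over the matrix entries of its link in $\Lambda_+$.

Expand the exponential of these terms. Since $\Theta(A)A\,\Theta(B)B=\Theta(AB)AB$ for homogeneous $A,B$, the result is a combination of elements $\Theta(A)A$ with nonnegative coefficients. For $A,B$ supported in $\Lambda_+$, the Haar and Grassmann integral of $\Theta(A)B$ is $\overline{I(A)}I(B)$, where $I$ is the integral over $\Lambda_+$. Consequently

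$$(F_1,F_2)\mapsto\int d\mu(U)\,d\bar\chi\,d\chi\ e^{\bar\chi D_U\chi}\,F_1\,\Theta F_2\tag{A.1}$$

is a positive semidefinite form on polynomials in the mesons of $\Lambda_+$.

**The four-quark term.** Its part across the hyperplanes is

$$\sum_{x,x'\in\Lambda_+}\mathcal K(x,x')\sum_{ff'}\sigma_x^{ff'}\,\Theta\sigma_{x'}^{ff'},\qquad \mathcal K(x,x')=v(x-\theta x')\,\mathbf 1[x-x'\text{ even}].$$

We claim that $\mathcal K$ is positive semidefinite. Each exponential in Eq. (3) factorizes over the four directions. The transverse factors are periodizations of the positive definite function $q^{|n|}$. The remaining factor is proportional to

$$q^{x_1+x_1'-1}+q^{L_1-x_1-x_1'+1},$$

a sum of two positive kernels of rank one. The parity indicator is positive semidefinite too. Schur's product theorem proves the claim.

Expanding the exponential of this term shows that $\langle F\,\Theta F\rangle_m\ge0$. Neighbors $x,y$ are exchanged by a suitable $\theta$. The Cauchy-Schwarz inequality then gives

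$$|\langle\sigma_x^{ff}\rangle_m|^2\le\langle\sigma_x^{ff}\Theta\sigma_x^{ff}\rangle_m\le\sum_{f,f'}\langle\sigma_x^{ff'}\Theta\sigma_x^{ff'}\rangle_m=\langle{\rm tr}\,\sigma_x\sigma_y\rangle_m.$$

**Gaussian domination.** Fix $g_0$. For a matrix-valued function $h$ on $\Lambda$, put $\tau_x=\sigma_x-(h_x^\flat)^\dagger$ and

$$\begin{aligned}\mathcal Z(h)=\int d\mu(U)\,d\bar\chi\,d\chi\ \exp\Big(&\bar\chi D_U\chi+\sum_{x\,{\rm even},\,y\,{\rm odd}}v(x-y)\,{\rm tr}\,\tau_x\tau_y\\&+\sum_x\Big[{\rm tr}\,(g_0+v_0h)_x^\flat\sigma_x-\frac{v_0}2\|h_x\|^2\Big]\Big).\end{aligned}$$

Multiplying out the second term gives

$$|\mathcal Z(h)|=\big|Z[g_0+\mathcal Lh]\big|\ e^{-\frac12(h,\mathcal Lh)}.\tag{A.2}$$

Let $h^+$ and $h^-$ be the $\theta$-symmetric functions that agree with $h$ on $\Lambda_+$ and on its complement, respectively. Apart from $\bar\chi D_U\chi$, the exponent in $\mathcal Z(h)$ has the form

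$$A(h^+)+\Theta A(h^-)+\sum_nB_n(h^+)\,\Theta B_n(h^-),$$

with $A$ and $B_n$ polynomials in the mesons of $\Lambda_+$. This follows by diagonalizing $\mathcal K$. Expand the exponential of the last sum. Apply the Cauchy-Schwarz inequality, first for the form (A.1) and then to the sum over terms. The result is

$$|\mathcal Z(h)|^2\le\mathcal Z(h^+)\,\mathcal Z(h^-).\tag{A.3}$$

By Eq. (A.2), $|\mathcal Z|$ is invariant under adding constants to $h$. Modulo constants it is the modulus of a polynomial times a nondegenerate Gaussian, so it attains its maximum. Choose a maximizer with the fewest nearest-neighbor links on which $h_x\ne h_y$.

If there is such a link, reflect through it. By Eq. (A.3), $h^+$ and $h^-$ are both maximizers, and one of them has fewer such links. This is a contradiction. So the maximizer is constant, and $|\mathcal Z(h)|\le Z[g_0]$ for all $h$. Taking $h=\mathcal L^{-1}g$ in Eq. (A.2) proves Eq. (12). ∎

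## Appendix B. Existence of a condensate

We prove Theorem 3 by comparing a sum rule with the infrared bound, as in Refs. [16,19]. By Theorem 2, it suffices to bound $\mathbb E\,{\rm tr}K$ below, uniformly for large $L$.

For odd $z$, let $\Gamma(z)$ be the average over even $x$ of $\sum_{i\in x,\,j\in x+z}\mathbb E|G_{ji}|^2$. Define

$$\hat\Gamma(p)=\sum_{z\ {\rm odd}}\Gamma(z)\cos pz,\qquad r(p)=\frac1{v_0}\sum_{z\ {\rm odd}}v(z)\cos pz.$$

Both change sign under a shift by $\Pi=(\pi,\pi,\pi,\pi)$. Moreover, $2V^{-1}\hat\Gamma(0)=N_c^2\,\mathbb E\,{\rm tr}K$.

Apply Eqs. (8) and (12) to $g_x=\tau e^{ipx}e_{11}$ with $p\ne0$, and expand to order $\tau^2$. This gives $v_0\hat\Gamma(p)\le1/(1-r(p))$. We use this bound at $p$ if $r(p)\ge0$, and at $p+\Pi$ otherwise. Parseval's identity then yields

$$\sum_zv(z)\Gamma(z)\le v_0N_c^2\ \mathbb E\,{\rm tr}K+\mathcal I,\qquad \mathcal I=\frac1V\sum_{p\ne0,\Pi}\frac{|r(p)|}{1-|r(p)|}.\tag{B.1}$$

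**The left side.** By Eq. (10), it equals $N_c(a^2N)^{-1}\,\varepsilon\partial_\varepsilon\log Z(0)$.

Match rows to columns along nearest-neighbor links. The monomial $\prod W_{ij}^a$ over this matching has coefficient $\pm1$ in $(\det M)^a$. Hence

$$Z(0)\ge\omega(1)^{aN}\ge(\varepsilon e^{-2\kappa})^{aN}.$$

At $\varepsilon=1$, Hadamard's inequality and the independence of the rows give $Z(0)\le C^N$, where $C$ depends only on $\kappa,a,N_c$. By (P), $\log Z(0)$ is convex in $\log\varepsilon$. Therefore $\varepsilon\partial_\varepsilon\log Z(0)\ge aN/2$ for $\varepsilon\ge\varepsilon_0(\kappa,a,N_c)$. The left side of Eq. (B.1) is then at least $N_c/2a$.

**The sum $\mathcal I$.** Let $\kappa\le1$ and $L\ge1/\kappa$. In this paragraph all constants are absolute.

Values of $v$ at neighboring points differ by a factor of at most $e^{2\kappa}$. Hence the probability measure $v/v_0$ on the odd sites dominates $e^{-4}$ times the convolution of a probability measure with one step of the simple random walk. It follows that

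$$1-|r(p)|\ge e^{-4}\Big(1-\Big|\tfrac14\sum_\nu\cos p_\nu\Big|\Big)\ge C^{-1}\,{\rm dist}(p,\{0,\Pi\})^2.$$

Comparing values of $v$ within a spatial cube of side $1/\kappa$ also gives $\max_zv(z)/v_0\le C\kappa^3$. Thus $V^{-1}\sum_pr(p)^2\le C\kappa^3$. Split the sum $\mathcal I$ at distance $\delta=\kappa^{1/2}$ from $\{0,\Pi\}$ and use Eq. (14):

$$\mathcal I\le C\big(\delta+L^{-2}+\delta^{-2}\kappa^{3/2}\big)\le C\big(\kappa^{1/2}+L^{-2}\big).$$

For $\kappa\le\kappa_0(a)$ and large $L$ this is at most $1/4a$. Eq. (B.1) then gives $\mathbb E\,{\rm tr}K\ge1/(4aN_cv_0)$. Since $v_0$ does not depend on $\Lambda$, Theorem 3 follows. ∎
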